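\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\op}{2\to2}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Noise-blind block compressed sensing and the price of joint recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With an $m\times N$ Gaussian matrix, equality constrained $\ell^1$ minimization recovers sparse vectors to within a constant times the noise, without being told the noise level. We show that this fails for jointly sparse and Hilbert-space valued vectors, and we determine by how much. For $s$ active blocks of dimension $d$, the worst-case noise amplification of $\ell_{2,1}$ minimization has exact order
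$D^{1/4}+(Ds\ln(N/m)/m)^{1/2}$, where $D=\min\{d,\ln(N/m)\}$.
The fourth root persists however sparse the signal is. Decoding the $d$ channels separately incurs no such loss.

At the optimal sampling rate and for large blocks, an amplification of order $\sqrt{\ln(N/s)}$ is unavoidable for every restricted isometry with normalized columns. We also apply our methods to weighted Chebyshev approximation of parametric functions, where a fixed function and fixed snapshot errors produce an amplification that is unbounded in the number of parameters.
\end{abstract}

\maketitle

\section{Introduction}

We study the recovery of a Hilbert-space valued vector from measurements of unknown accuracy. Let $\cX$ be a Hilbert space and let $A\in\R^{m\times N}$. A vector $X\in\cX^N$ with few nonzero blocks is observed through $Y=AX+E$ and estimated by
\begin{equation}\label{eq:qcbp}
\min_{Z\in\cX^N}\ \|Z\|_{2,1}:=\sum_j\|Z_j\|_\cX\quad\text{subject to}\quad\|AZ-Y\|_F\le\eta .
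\end{equation}
For $\cX=\R^d$ this is joint sparse recovery with $d$ channels. In parametric PDEs, $\cX$ is the solution space, $X$ holds the coefficients of a polynomial expansion, and $E$ collects the errors of the solver.

Bouchot~\cite{Bou} developed a weighted version of this approach; see also Dexter, Tran and Webster~\cite{DTW}. His analysis passes through a transfer principle~\cite[Theorem 4.3]{Bou}, which extends one of Eldar and Mishali~\cite{EM}: $A$ has the restricted isometry property if and only if $A\otimes I_d$ has its block counterpart. The null space property transfers as well~\cite{LL}. Individual signals may favor one decoder or another~\cite{vdBF}, but these uniform guarantees do not depend on $d$.

They do require $\eta\ge\|E\|_F$. In his closing section Bouchot names the need for such a priori information as a weakness, and points to the scalar theory of unknown noise. That theory begins with Wojtaszczyk~\cite{Woj}, who proved that for Gaussian matrices one may simply take $\eta=0$ and still have an error of order $\|E\|$. It has been extended to other distributions~\cite{DPW,Fou,KKR} and to underestimated noise levels and orthonormal systems~\cite{BA}. Chinot, L\"offler and van de Geer~\cite{CLG} proved analogues for the nuclear norm and for group norms with large groups of comparable size. Their measurements are independent Gaussian functionals of the whole unknown, which excludes $A\otimes I_d$. For Hilbert-space valued data, the square-root LASSO of~\cite{ABDM} needs no noise estimate, but it has a parameter tuned to the sparsity.

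This leaves a natural question: \emph{does robustness to unknown noise transfer from $A$ to $A\otimes I_d$?} We have not found it considered in the literature. The answer is no. Adapting the scalar proof gives an error bound that is larger by a factor $\min\{d,\ln(N/m)\}^{1/2}$. We show that this loss really occurs at the largest admissible sparsity. For sparser signals it decreases, but only as far as its square root.

Section~\ref{sec:model} sets up the model and lists the classical facts that we use. Section~\ref{sec:upper} proves the upper bound, by treating the singular values of the error one scale at a time. Section~\ref{sec:lower} proves a matching lower bound, and then shows that no other restricted isometry with normalized columns helps at the optimal sampling rate. Section~\ref{sec:cheb} exhibits the same effect for the weighted Chebyshev expansions of~\cite{Bou}. Our main result, which combines Theorems~\ref{thm:upper} and~\ref{thm:lower}, is the following.

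\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $A\in\R^{m\times N}$ have independent $\mathcal N(0,1/m)$ entries, and put
\[
L=\ln(N/m),\qquad s_*=m/L,\qquad D=\min\{\dim\cX,L\}.
\]
Assume that $L\ge C$ and $1\le s\le cs_*$. Let $\kappa_s$ be the best constant such that $\|Z-X\|_F\le\kappa_s\|E\|_F$ for all $X$ with at most $s$ nonzero blocks, all $E$, and all solutions $Z$ of~\eqref{eq:qcbp} with $\eta=0$. Then, with probability at least $1-Ce^{-cm}$,
\[
c\Big(D^{1/4}+\sqrt{Ds/s_*}\Big)\le\kappa_s\le C\Big(D^{1/4}+\sqrt{Ds/s_*}\Big).
\]
If $s_*\ge C\sqrt D$, then also $cD^{1/4}\le\kappa_0\le CD^{1/4}$.
\end{theorem}

The last assertion concerns the signal $X=0$. It says that the minimal interpolant of pure noise can be larger than the noise by an unbounded factor.

\section{Joint sparsity and unknown noise}\label{sec:model}

\subsection{Signal model}

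Throughout, $\cX$ is a real Hilbert space of dimension $d\le\infty$, and $\varphi_0,\varphi_1,\dots$ are orthonormal vectors in it. The columns of $A$ are $a_1,\dots,a_N$. A subscript $S$ restricts $A$ to the columns in $S$, and a block vector to the blocks in $S$. A block vector is \emph{$s$-sparse} if at most $s$ of its blocks are nonzero. We write
\[
\|X\|_F^2=\sum_j\|X_j\|^2,\qquad \sigma_s(X)=\min_{|S|\le s}\|X_{S^c}\|_{2,1},\qquad x\otimes\varphi=(x_j\varphi)_j .
\]
Given weights $\omega_j\ge1$, we put $\|X\|^{(\omega)}_{2,1}=\sum_j\omega_j\|X_j\|$ and $\omega(S)=\sum_{j\in S}\omega_j^2$, as in~\cite{Bou,RW}. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

Projecting the blocks of $Z$ onto a subspace that contains the blocks of $Y$ preserves feasibility in~\eqref{eq:qcbp}. It strictly lowers the objective unless it leaves $Z$ unchanged. We may therefore work in a finite-dimensional subspace of $\cX$ and regard block vectors as matrices whose rows are the blocks.

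\begin{definition}
A vector $Z\in\cX^N$ is \emph{minimal} if $\|Z\|_{2,1}\le\|Z'\|_{2,1}$ whenever $AZ'=AZ$. The \emph{noise amplification} of order $s$ is
\[
\kappa_s=\kappa_s(A,d)=\sup\Big\{\frac{\|Z-X\|_F}{\|A(Z-X)\|_F}:\ Z\text{ minimal},\ X\text{ $s$-sparse},\ Z\ne X\Big\}.
\]
\end{definition}

This is the constant of Theorem~\ref{thm:main}. Call $\Phi\in\cX^m$ \emph{dual feasible} if $\|(A^T\Phi)_j\|\le1$ for all $j$. By norm duality, for $Y$ in the range of $A$,
\begin{equation}\label{eq:duality}
\min\{\|Z\|_{2,1}:AZ=Y\}=\max\{\langle\Phi,Y\rangle:\Phi\text{ dual feasible}\}.
\end{equation}
Thus every minimal $Z$ has a \emph{certificate}, that is, a dual feasible $\Phi$ with $Z_j=\|Z_j\|(A^T\Phi)_j$ for all $j$.

We also use the following case of Minkowski's inequality. If the columns of the matrices $P_1,P_2,\dots$ together form an orthonormal system, then
\begin{equation}\label{eq:mink}
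\sum_i\|VP_i\|_{2,1}^2\le\|V\|_{2,1}^2 .
\end{equation}

\subsection{Some related decoders}\label{sec:decoders}

The constant $\kappa_s$ also bears on decoders other than exact interpolation.

\begin{enumerate}
\item \emph{Arbitrary tuning.} Solutions of~\eqref{eq:qcbp} for any $\eta$, and of the group LASSO for any positive parameter, are minimal. Our upper bound applies to all of them.

\item \emph{Underestimated noise.} Let $Z\ne0$ be minimal with certificate $\Phi$, and put $Y=AZ+\eta\Phi/\|\Phi\|_F$. Every feasible $Z'$ in~\eqref{eq:qcbp} satisfies
\[
\|Z'\|_{2,1}\ge\langle\Phi,AZ'\rangle\ge\langle\Phi,Y\rangle-\eta\|\Phi\|_F=\|Z\|_{2,1},
\]
so $Z$ is a solution. Moreover $\|Y-AX\|_F\le\eta+\|A(Z-X)\|_F$. Rescaling $(Z,X)$ shows that the worst-case error of~\eqref{eq:qcbp} over $s$-sparse signals and noise of norm at most $\eta+t$ is at least $\kappa_st$. (Pairs with $Z=0$ are covered by $Y=0$.) Our lower bounds on $\kappa_s$ therefore survive, up to a constant, when the noise is underestimated by any fixed percentage.

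\item \emph{Separate decoding.} One may solve a scalar problem with $\eta=0$ for each coordinate in an orthonormal basis of $\cX$. Summing the squared errors shows that the amplification is at most $\kappa_s(A,1)$, which is bounded for Gaussian matrices~\cite{Woj}. The growth in Theorem~\ref{thm:main} is thus caused by decoding jointly.
\end{enumerate}

\subsection{Gaussian tools}

We use four classical facts. In each, the random entries are independent $\mathcal N(0,1/m)$ variables.

\begin{enumerate}
\item[(G1)] If $f$ is an $\ell$-Lipschitz function of the entries and $M$ is its mean or a median, then $\Pb(f>M+t)\le e^{-mt^2/(2\ell^2)}$~\cite{Led}.
\item[(G2)] If $k\le p$, the singular values of a $p\times k$ matrix lie within $\sqrt{k/m}+t$ of $\sqrt{p/m}$ with probability at least $1-2e^{-mt^2/2}$~\cite[Chapter 9]{FR}.
\item[(G3)] If $A$ is $m\times N$ with $N\ge2m$, then with probability at least $1-e^{-cm}$ we have $\|\phi\|_2\le C\sqrt{m/\ln(eN/m)}\,\|A^T\phi\|_\infty$ for all $\phi\in\R^m$. This is the dual form of the quotient property; see~\cite{Glu,Woj} and~\cite[Chapter 11]{FR}.
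\item[(G4)] If $p<n$, then with probability at least $1-2e^{-cp}$ every $v$ in the kernel of a $p\times n$ matrix satisfies $\|v\|_2\le C\sqrt{\ln(en/p)/p}\,\|v\|_1$; see~\cite{GG} and~\cite[Chapters 9 and 10]{FR}.
\end{enumerate}

\begin{assumption}\label{ass}
The matrix $A$ and the numbers $L,s_*,D$ are as in Theorem~\ref{thm:main}, and $s\ge1$. The number $L$ exceeds a sufficiently large absolute constant, and $s/s_*$ is below a sufficiently small one. In particular $s_*$ and $m$ are large.
\end{assumption}

Under this assumption, ``with high probability'' means with probability at least $1-Ce^{-cm}$.

\section{Recovery guarantees}\label{sec:upper}

The upper bound holds for arbitrary signals, and the loss affects only the noise term.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, with high probability every $X\in\cX^N$ and every minimal $Z\in\cX^N$ satisfy
\[
\|Z-X\|_F\le\frac{\sigma_s(X)}{\sqrt s}+C\Big(D^{1/4}+\sqrt{Ds/s_*}\Big)\|A(Z-X)\|_F .
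\]
\end{theorem}

The proof rests on three auxiliary results. The first describes what is left of the restricted isometry property on sets much larger than $s_*$.

\begin{lemma}\label{lem:frob}
There is an absolute constant $c_1>0$ such that the following holds with high probability. For every $T$ with $|T|\le c_1m$ one can write $A_T=B_T+R_T$, where all singular values of $B_T$ lie in $[3/4,5/4]$ and
\[
\|R_T\|_F^2\le\frac1{32}+\frac{2|T|}{s_*}.
\]
\end{lemma}

\begin{proof}
Let $|T|=k\le m/64$. The Frobenius distance from $A_T$ to the set of matrices with singular values in $[3/4,5/4]$ is a $1$-Lipschitz function of $A_T$. By (G2) it has median zero. By (G1) the assertion fails for $T$ with probability at most $e^{-m/64-kL}$. Finally,
\[
\sum_{k\le c_1m}\binom Nke^{-kL}\le\sum_{k\le c_1m}\frac{m^k}{k!}\le(e/c_1)^{c_1m}\le e^{m/128}
\]
when $c_1$ is small enough.
\end{proof}

A perturbation of Frobenius norm $\sqrt r/4$ cannot destroy a whole $r$-dimensional subspace. This leads to a null space inequality that improves with the rank.

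\begin{proposition}\label{prop:rank}
On the event of Lemma~\ref{lem:frob}, let $|S|\le s$ and let $V\in\R^{N\times r}$ have $r$-th singular value $\varsigma>0$. Then
\[
\sqrt r\,\varsigma\le2\|AV\|_F+\frac{C\|V_{S^c}\|_{2,1}}{\sqrt{\min\{r,L\}\,s_*}} .
\]
\end{proposition}

\begin{proof}
The matrix $(V^TV)^{-1/2}$ has norm $1/\varsigma$. Multiplying $V$ by it on the right, we may assume that the columns of $V$ are orthonormal and $\varsigma=1$.

Put $c_2=\min\{c_1/2,1/128\}$ and $k=\lfloor c_2\min\{r,L\}s_*\rfloor$, so that $k\ge s$. Lemma~\ref{lem:frob} applies to all $|T|\le2k$ and gives $\|R_T\|_F\le\sqrt r/4$. Sort the rows outside $S$ by decreasing norm. Let $T_0$ consist of $S$ and the first $k$ of them, and let $T_1,T_2,\dots$ be the subsequent groups of $k$ rows, the last possibly smaller. Comparing each group with the preceding one gives the usual estimate
\[
\beta:=\sum_{i\ge1}\|V_{T_i}\|_F\le k^{-1/2}\|V_{S^c}\|_{2,1}.
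\]
We now use the nuclear norm $\|\cdot\|_*$. It satisfies $\|RW\|_*\le\|R\|_F\|W\|_F$, and $\|W\|_*\le\sqrt r\|W\|_F$ when $W$ has $r$ columns. Since $\|V\|_*=r$ and $\|V\|_F=\sqrt r$,
\[
\|A_{T_0}V_{T_0}\|_*\ge\tfrac34(r-\sqrt r\beta)-\tfrac14r,\qquad
\|A_{T_i}V_{T_i}\|_*\le\tfrac32\sqrt r\,\|V_{T_i}\|_F\quad(i\ge1).
\]
Therefore $\sqrt r\|AV\|_F\ge\|AV\|_*\ge\frac12r-\frac94\sqrt r\beta$, which proves the claim.
\end{proof}

The third ingredient is a vector-valued quotient property.

\begin{lemma}\label{lem:quot}
With high probability every dual feasible $\Phi\in\R^{m\times r}$, for every $r$, satisfies $\|\Phi\|_F\le C\sqrt{\min\{r,L\}s_*}$. Moreover, every $E\in\cX^m$ equals $AQ$ for some $Q$ with $\|Q\|_{2,1}\le C\sqrt{Ds_*}\,\|E\|_F$.
\end{lemma}

\begin{proof}
By (G3) each column of $\Phi$ has norm at most $C\sqrt{s_*}$. By (G2) the smallest singular value of $A^T$ is at least $\frac12\sqrt{N/m}$. Hence $A$ is onto, and $\|A^T\Phi\|_F^2\le N$ gives $\|\Phi\|_F\le2\sqrt m=2\sqrt{Ls_*}$. The second assertion follows from the first by~\eqref{eq:duality}.
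\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $S$ with $|S|\le s$ and $\|X_{S^c}\|_{2,1}=\sigma:=\sigma_s(X)$. Put
\[
H=Z-X,\qquad h=\|H\|_F,\qquad \varepsilon=\|AH\|_F,\qquad g=\|Z_{S^c}\|_{2,1},\qquad b=\sigma+\sqrt s\,h .
\]
Take $Q$ from Lemma~\ref{lem:quot} with $AQ=AH$. Minimality gives $\|Z\|_{2,1}\le\|X\|_{2,1}+\|Q\|_{2,1}$, and so
\begin{equation}\label{eq:g}
g\le b+C\sqrt{Ds_*}\,\varepsilon .
\end{equation}

Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $H$. Let $r$ run over the numbers $1,2,4,\dots$ for which $\varsigma_{2r-1}>0$, and let $P_r$ have as its columns the right singular vectors with indices $r,\dots,2r-1$. The $2r$ singular values following $\varsigma_{2r-1}$ do not exceed it, so $h^2\le3\sum_rr\varsigma_{2r-1}^2$. Apply Proposition~\ref{prop:rank} to each $HP_r$, square, and sum. We use~\eqref{eq:mink} for the contribution of $X_{S^c}$, and for that of $Z_{S^c}$ when $r>L$. This gives
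\begin{equation}\label{eq:scales}
h^2\lesssim\varepsilon^2+\frac{\sigma^2}{s_*}+\frac{g^2}m+\sum_{r\le L}\frac{\|Z_{S^c}P_r\|_{2,1}^2}{rs_*}.
\end{equation}

The remaining terms are controlled by a certificate $\Phi$ of $Z$. Write $u_j=(A^T\Phi)_j$ and $\gamma_j=\|Z_j\|$. For $j\notin S$ we have $H_j=\gamma_ju_j-X_j$. Since $\|u_j\|\le1$ for all $j$,
\[
\langle\Phi P_r,AHP_r\rangle=\sum_j\langle u_jP_r,H_jP_r\rangle\ge\sum_{j\notin S}\gamma_j\|u_jP_r\|^2-b .
\]
The matrix $\Phi P_r$ is dual feasible and has only $r$ columns. By Lemma~\ref{lem:quot} the left side is at most $C\sqrt{rs_*}\,\varepsilon$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:geomean}
\|Z_{S^c}P_r\|_{2,1}^2\le g\sum_{j\notin S}\gamma_j\|u_jP_r\|^2\le g\big(b+C\sqrt{rs_*}\,\varepsilon\big).
\end{equation}
As $r$ is dyadic, the sum in~\eqref{eq:scales} is at most $Cg(b+\sqrt{s_*}\,\varepsilon)/s_*$. Inserting~\eqref{eq:g} and using $Ds_*\le m$, we find
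\[
h^2\lesssim\frac{b^2}{s_*}+\sqrt{\frac D{s_*}}\,b\varepsilon+\sqrt D\,\varepsilon^2 .
\]
Since $s/s_*$ is small, Young's inequality turns this into
\[
h^2\le\frac{b^2}{4s}+C\Big(\frac{Ds}{s_*}+\sqrt D\Big)\varepsilon^2 .
\]
Finally $b^2/(4s)\le h^2/2+\sigma^2/(2s)$, and the theorem follows.
\end{proof}

\begin{remark}
The fourth root comes from~\eqref{eq:geomean}. The noise can create an $\ell_{2,1}$ mass of order $\sqrt{Ds_*}\,\varepsilon$, against $\sqrt{s_*}\,\varepsilon$ in the scalar case. A single channel can collect only the geometric mean of the two.
\end{remark}

\section{Matrices that amplify the noise}\label{sec:lower}

All our lower bounds use one observation. Once a block of size $\gamma$ is active in order to fit the noise, adding an orthogonal component of size $t$ costs only $\sqrt{\gamma^2+t^2}-\gamma\le t^2/(2\gamma)$. Removing signal from its true support gives a linear gain. The decoder may therefore move the signal onto blocks that are already fitting the noise.

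\subsection{Gaussian random matrices}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, the following hold with high probability:
\begin{enumerate}
\item[(a)] $\kappa_s\ge c\sqrt{Ds/s_*}$;
\item[(b)] if $s_*\ge C\sqrt D$, then $\kappa_0\ge cD^{1/4}$.
\end{enumerate}
\end{theorem}

We construct the bad minimizer explicitly. Its optimality is checked with an inexact certificate, in the spirit of~\cite{Gro,CP}. The violation of the dual constraints is measured by the next lemma, whose proof is in Appendix~\ref{app:excess}.

\begin{lemma}\label{lem:excess}
Under Assumption~\ref{ass}, let $0<\delta\le1/32$, and let $\Psi$ be a fixed matrix with at most $L$ columns and $\|\Psi\|_{\op}\le2\delta\sqrt{s_*}$. Let $(g_j)$ be at most $N$ independent $\mathcal N(0,I/m)$ vectors. With probability at least $1-e^{-m/8}$,
\[
\Big(\sum_j\big(\|\Psi^Tg_j\|_2-\tfrac14\big)_+^2\Big)^{1/2}\le2\delta\sqrt{s_*}.
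\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By the triangle inequality, a vector supported on a longest column of $A$ is minimal. By Lemma~\ref{lem:frob} all columns have norm at most $3/2$, so $\kappa_s\ge\kappa_0\ge2/3$. We may therefore assume $D\ge2$.

Let $\delta\le1/32$ be an absolute constant, to be fixed in Step 3. The constants in Assumption~\ref{ass} and in (b) are chosen after $\delta$. Put
\[
r=\lfloor D\rfloor-1\in[D/3,L],\qquad k=\lfloor\delta^2s_*\rfloor\ge\delta^2s_*/2 .
\]
We treat both parts together, taking $s=1$ in case (b). The matrix is revealed in stages, and each event below has high probability conditionally on the earlier stages.

\emph{Step 1: selecting columns.} Let $S=\{1,\dots,s\}$ and reveal $A_S$. By (G2) its singular values lie in $[3/4,5/4]$. The vector $p=A_S(A_S^TA_S)^{-1}\mathbf 1$ satisfies
\[
\langle p,a_i\rangle=1\quad(i\in S),\qquad\tfrac45\sqrt s\le\|p\|_2\le\tfrac43\sqrt s .
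\]
Let $q=p/\|p\|_2$, and let $w$ be a unit vector orthogonal to the range of $A_S$, depending only on $A_S$. For $j\notin S$ write
\[
a_j=s_*^{-1/2}(\xi_jq+\zeta_jw)+a_j',\qquad a_j'\perp q,w .
\]
The variables $\xi_j,\zeta_j,a_j'$ are independent, and $\xi_j,\zeta_j$ have law $\mathcal N(0,1/L)$. Define
\[
\begin{array}{llll}
\text{in case (a):}&\beta=0,&\theta=1,&\phi=p;\\[2pt]
\text{in case (b):}&\beta=\frac12r^{-1/4},&\theta=-1,&\phi=-p+\frac\delta2\sqrt{s_*}\,w .
\end{array}
\]
In both cases $\|\phi\|_2\le\delta\sqrt{s_*}$ and $\langle\phi,a_i\rangle=\theta$ for $i\in S$.

Now reveal all $\xi_j$ and $\zeta_j$. They determine $\alpha_j=\langle\phi,a_j\rangle$, and Lemma~\ref{lem:excess} gives
\begin{equation}\label{eq:excess0}
\Big(\sum_{j\notin S}\big(|\alpha_j|-\tfrac14\big)_+^2\Big)^{1/2}\le2\delta\sqrt{s_*}.
\end{equation}
Call $j\notin S$ \emph{good} if $\xi_j\in[\frac12,\frac12+L^{-1/2}]$ and $\zeta_j\in[\beta,\beta+L^{-1/2}]$. This has probability at least $(2\pi)^{-1}e^{-(\sqrt L/2+1)^2}\ge e^{-L/2}$. The expected number of good indices thus exceeds $2m$, and by Chernoff's bound there are at least $m$ of them. Let $W$ consist of the first $rk\le\delta^2m$ good indices, and split it into sets $W_1,\dots,W_r$ of size $k$.

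For $j\in W$ we have $0\le\xi_j,\zeta_j\le1$ and
\begin{equation}\label{eq:alpha}
\alpha\le\alpha_j\le1,\qquad\alpha_j\zeta_j\le r^{-1/2},\qquad\text{where }
\alpha=\begin{cases}\frac25\sqrt{s/s_*}&\text{in case (a)},\\[2pt] \frac\delta8r^{-1/4}&\text{in case (b)}.\end{cases}
\end{equation}
Indeed, in case (a) we have $\alpha_j=\|p\|_2\xi_j/\sqrt{s_*}$ and $\zeta_j\le L^{-1/2}$. In case (b) we have $\frac12r^{-1/4}\le\zeta_j\le r^{-1/4}$ and $\alpha_j=\frac\delta2\zeta_j-\|p\|_2\xi_j/\sqrt{s_*}$. The subtracted term is at most $\frac\delta8r^{-1/4}$ because $s_*\ge C\sqrt D$.

\emph{Step 2: an inexact certificate.} Define unit vectors
\[
u_i=\theta\varphi_0\quad(i\in S),\qquad u_j=\alpha_j\varphi_0+\sqrt{1-\alpha_j^2}\,\varphi_\ell\quad(j\in W_\ell).
\]
Let $\cV$ be the orthogonal complement of the span of $w$ and the columns of $A_S$. Let $b_j$ be the projection of $a_j$ onto $\cV$; for $j\notin S$ it depends only on $a_j'$. Reveal the $a_j'$ with $j\in W$. By (G2), the matrix $A'_W=(a'_j)_{j\in W}$ has norm at most $2$, and $B=(b_j)_{j\in W}$ has smallest singular value at least $1/2$. In particular $A_{S\cup W}$ is injective.

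Let $U\in\R^{W\times r}$ have entry $\sqrt{1-\alpha_j^2}$ at $(j,\ell)$ if $j\in W_\ell$, and zero otherwise. Its columns have disjoint supports, so $\|U\|_{\op}\le\sqrt k$. The matrix $\Psi=B(B^TB)^{-1}U$ has its columns in $\cV$ and norm at most $2\delta\sqrt{s_*}$. Put $\Phi=[\phi,\Psi]$, with columns corresponding to $\varphi_0,\dots,\varphi_r$. Then $(A^T\Phi)_j=u_j$ on $S\cup W$.

On $J=(S\cup W)^c$, the $b_j$ are still independent Gaussian vectors in $\cV$. Lemma~\ref{lem:excess} and~\eqref{eq:excess0} give numbers $\rho_j\ge0$ such that
\begin{equation}\label{eq:excess}
\|(A^T\Phi)_j\|\le\tfrac12+\rho_j\quad(j\in J),\qquad\|\rho\|_2\le4\delta\sqrt{s_*}.
\end{equation}

\emph{Step 3: optimality.} Let $Z$ be supported on $S\cup W$, with each $Z_j$ a nonnegative multiple of $u_j$. We claim that $Z$ is the unique minimizer for the data $AZ$.

Let $\Pi$ project onto the orthogonal complement of the range of $B$ within $\cV$. This space has dimension at least $m/2$. We have $\Pi a_j=0$ on $S\cup W$, while $\Pi A_J$ is a Gaussian matrix with columns in that space. By (G4) and~\eqref{eq:mink}, every $V\in\cX^N$ with $AV=0$ satisfies
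\[
\|V_J\|_F\le C_0s_*^{-1/2}\|V_J\|_{2,1},
\]
where $C_0$ does not depend on $\delta$. Fix $\delta\le1/(16C_0)$. Since $\langle A^T\Phi,V\rangle=0$, we deduce from~\eqref{eq:excess} that
\[
\Big|\sum_{j\in S\cup W}\langle u_j,V_j\rangle\Big|\le\tfrac12\|V_J\|_{2,1}+\|\rho\|_2\|V_J\|_F\le\tfrac34\|V_J\|_{2,1}.
\]
Hence $\|Z+V\|_{2,1}\ge\|Z\|_{2,1}+\frac14\|V_J\|_{2,1}$. If $V\ne0$, then $V_J\ne0$ because $A_{S\cup W}$ is injective. This proves the claim.

\emph{Step 4: the size of the error.} Let $Z^0_j=u_j$ on $W$ and $Z_j^0=0$ elsewhere. Write
\[
AZ^0=t\,q\otimes\varphi_0+E,\qquad t=s_*^{-1/2}\sum_{j\in W}\alpha_j\xi_j\ge\frac{\alpha rk}{2\sqrt{s_*}} .
\]
The remainder $E$ has three parts. The first is $A'_WZ^0_W$, of norm at most $2\sqrt{rk}$. The second is the component along $w\otimes\varphi_0$, which by~\eqref{eq:alpha} has norm at most $k\sqrt{r/s_*}$. The third consists of the components along $q\otimes\varphi_\ell$ and $w\otimes\varphi_\ell$ for $1\le\ell\le r$, and has norm at most $k\sqrt{2r/s_*}$. As $k\le s_*$, we get $\|E\|_F\le5\sqrt{rk}$.

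Let $x\in\R^N$ be supported on $S$ with $Ax=q$, so that $\|x\|_2\ge4/5$. With $X^0=t\,x\otimes\varphi_0$ we have $A(Z^0-X^0)=E$, and
\[
\frac{\|Z^0-X^0\|_F}{\|A(Z^0-X^0)\|_F}\ge\frac{4t}{25\sqrt{rk}}\ge c\,\alpha\sqrt r .
\]
In case (a), $Z^0$ is minimal and $X^0$ is $s$-sparse, which proves the assertion. In case (b) we have $q=a_1/\|a_1\|_2$, so $-X_1^0$ is a positive multiple of $u_1=-\varphi_0$. By Step 3 the vector $Z^0-X^0$ is itself minimal, and we compare it with the signal $X=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper} and $\kappa_0\le\kappa_1$. If $s_*\ge C\sqrt D$, the lower bounds follow from Theorem~\ref{thm:lower} and $\kappa_s\ge\kappa_0$. Otherwise $\sqrt{Ds/s_*}\gtrsim D^{1/4}$, and part (a) suffices.
\end{proof}

\noindent\underline{Notes:}
\begin{itemize}
\item The two terms in Theorem~\ref{thm:main} cross at $s=s_*/\sqrt D$. Below this level, further sparsity improves the amplification by at most a constant factor.
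\item The minimizers constructed in Step 4 are unique, so no rule for choosing among minimizers avoids the loss.
\item One may add the same large multiple of $(u_i)_{i\in S}$ to the signal and to the minimizer. For $s\ge1$ the loss therefore occurs at arbitrarily high signal-to-noise ratios.
\end{itemize}

\subsection{General matrices with normalized columns}

One might hope that a better matrix restores the scalar behavior with $m=O(s\ln(N/s))$ rows. The next theorem rules this out among restricted isometries with normalized columns.

\begin{theorem}\label{thm:all}
Let $A\in\R^{m\times N}$ have columns of norm one and satisfy $\|Ax\|_2\le2\|x\|_2$ for all $s$-sparse $x$. Suppose that $m\le Ks\ln(N/s)$, where $K\ge2$ and $s\ge C(K\ln K)^2$. If $d>m$, then
\[
\kappa_s(A,d)\ge\frac{c\sqrt{\ln(N/s)}}{(K\ln K)^2}.
\]
\end{theorem}

Here we cannot identify the minimizer, so we compare objective values. We identify the span of $\varphi_1,\dots,\varphi_m$ with $\R^m$. Noise with blocks in this span is then an $m\times m$ matrix. The following lemma includes weights for use in Section~\ref{sec:cheb}.

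\begin{lemma}\label{lem:compare}
Let $X=x\otimes\varphi_0$ be supported on $S$, with $\omega(S)\le s$, and let $E\in\R^{m\times m}$. Suppose that $\mu>0$ satisfies $\mu\|a_j\|_2\le\omega_j$ for $j\notin S$ and $\mu\|a_j\|_2\le2\omega_j$ for $j\in S$. Then every $Z$ with $AZ=AX+E$ satisfies
\[
\|Z\|_{2,1}^{(\omega)}\ge\|X\|_{2,1}^{(\omega)}+\mu\tr E-3\sqrt s\,\|Z-X\|_F .
\]
\end{lemma}

\begin{proof}
Let $H=Z-X$, and let $H_j'\in\R^m$ be the projection of $H_j$ onto the span of $\varphi_1,\dots,\varphi_m$. Then
\[
\mu\tr E=\mu\sum_j\langle a_j,H'_j\rangle\le\|Z_{S^c}\|^{(\omega)}_{2,1}+2\|H_S\|^{(\omega)}_{2,1}.
\]
Add $\|X\|^{(\omega)}_{2,1}\le\|Z_S\|^{(\omega)}_{2,1}+\|H_S\|^{(\omega)}_{2,1}$ and use $\|H_S\|^{(\omega)}_{2,1}\le\sqrt s\|H\|_F$.
\end{proof}

We also need a sparse signal, half of whose mass can be spread over very many columns. The next lemma provides one for every matrix with few rows. It is proved in Appendix~\ref{app:spread}.

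\begin{lemma}\label{lem:spread}
There is an absolute constant $C_1$ such that the following holds. Let $K\ge2$ and $t=\lceil C_1K\ln K\rceil$. Suppose that $R=N/s\ge(128t)^4$ and $m\le Ks\ln R$. For every $A\in\R^{m\times N}$ there are $x,w,z\in\R^N$ and a probability vector $\gamma$ such that $x$ is $s$-sparse and
\[
Ax=A(w+z),\qquad\|x\|_1=s,\qquad\|z\|_1\le\frac s2,\qquad|w_j|\le8ts\,\gamma_j,\qquad\gamma_j\le\frac1{s\sqrt R}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $t$ and $R$ be as in Lemma~\ref{lem:spread}. Taking $Z=0$ and a $1$-sparse $X$ shows that $\kappa_s\ge1$, which settles the case $R<(128t)^4$. Otherwise take $x,w,z,\gamma$ from the lemma.

The matrix $M=\sum_j\gamma_ja_ja_j^T$ has trace one. Put $r=\lfloor\frac14\ln R\rfloor$, and let $P$ project onto the span of $\min\{r,m\}$ leading eigenvectors of $M$. We first show that
\begin{equation}\label{eq:top}
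\tr(PM)\le32/s .
\end{equation}
For a unit vector $y$, the $s$ largest of the numbers $\langle y,a_j\rangle^2$ have sum at most $4$. Hence $\sum_j(\langle y,a_j\rangle^2-4/s)_+\le4$. The unit sphere in the range of $P$ has a $\frac12$-net $\mathcal Y$ of size at most $5^r\le\sqrt R$, and
\[
\|Pa_j\|_2^2\le4\max_{y\in\mathcal Y}\langle y,a_j\rangle^2\le\frac{16}s+4\sum_{y\in\mathcal Y}\Big(\langle y,a_j\rangle^2-\frac4s\Big)_+ .
\]
Multiplying by $\gamma_j$ and summing gives~\eqref{eq:top}.

Take the noise $E=M(I-P)$. Its eigenvalues are nonnegative, have sum at most one, and do not exceed $\tr(PM)/r$. Thus
\[
\tr E\ge1-32/s,\qquad\|E\|_F^2\le32/(sr).
\]
Put $k=8ts$, $\theta=s/(2k^2)$ and $X=\theta x\otimes\varphi_0$. The vector with blocks
\[
Z_j'=\theta(w_j+z_j)\varphi_0+\gamma_j(I-P)a_j
\]
satisfies $AZ'=AX+E$ and
\[
\|Z'\|_{2,1}\le\frac{\theta s}2+\sum_j\gamma_j\sqrt{1+\theta^2k^2}\le1+\frac{\theta s}2+\frac{\theta^2k^2}2 .
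\]
Any minimizer $Z$ for these data obeys the same bound. Lemma~\ref{lem:compare}, with unit weights and $\mu=1$, gives
\[
3\sqrt s\,\|Z-X\|_F\ge\frac{\theta s}2-\frac{\theta^2k^2}2-\frac{32}s=\frac1{512t^2}-\frac{32}s\ge\frac1{1024t^2},
\]
provided that $s\ge2^{15}t^2$. Comparing with the bound on $\|E\|_F$ yields $\kappa_s\ge c\sqrt r/t^2$.
\end{proof}

\section{Application: Interpolation of high-dimensional parametric functions}\label{sec:cheb}

So far the noise has been chosen after the matrix. We now return to the function approximation problem of~\cite{Bou}, and fix both the function and the errors before the samples are drawn.

\subsection{Weighted Chebyshev expansions}

Equip $[-1,1]^n$ with the product arcsine measure. Let $T_\nu$, $\nu\in\mathbb N_0^n$, be the orthonormal tensor Chebyshev polynomials. Thus $T_0=1$, $T_{e_j}(y)=\sqrt2y_j$ and $\|T_\nu\|_\infty=2^{\|\nu\|_0/2}$. We use the weights $\omega_\nu=2^{\|\nu\|_0/2}\prod_jv_j^{\nu_j}$ of~\cite[Section 5]{Bou}, with $v_j=\sqrt2$. In particular $\omega_0=1$ and $\omega_{e_j}=2$.

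Let $\Lambda$ be any finite index set containing $0,e_1,\dots,e_n$. Draw $y^{(1)},\dots,y^{(m)}$ independently from the arcsine measure. Given snapshots $b_1,\dots,b_m\in\cX$, a \emph{minimal interpolant} is a function $\widetilde u=\sum_{\nu\in\Lambda}Z_\nu T_\nu$ that minimizes $\|Z\|^{(\omega)}_{2,1}$ subject to $\widetilde u(y^{(i)})=b_i$ for all $i$.

\begin{theorem}\label{thm:cheb}
Suppose that $\dim\cX>m$, that $n\ge m^{12}$, and that $s\ln n\le m\le cs^2\ln n$. Let $\varepsilon>0$ and $k=\lfloor(s-1)/4\rfloor$, and consider
\[
u=\frac\tau{\sqrt k}\sum_{j=1}^kT_{e_j}\,\varphi_0,\qquad\tau=\frac\varepsilon8\sqrt{\frac km}\,\ln n,\qquad b_i=u(y^{(i)})+\varepsilon\varphi_i .
\]
Then $u$ has weighted sparsity at most $s$, and every snapshot has error $\varepsilon$. With probability at least $1-C/m$, minimal interpolants exist and each of them satisfies
\[
\|u-\widetilde u\|_{L^2}\ge\frac17\|u\|_{L^2}\ge c\,\varepsilon\sqrt{\frac sm}\,\ln n .
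\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:cheb}}

Put $\ell=\ln n$, $\lambda=k\ell/m\le1/4$ and $\delta=2\sqrt{\ell/m}$. The hypotheses force $s\ge1/c$, so we may assume $k\ge s/5$. Note that $\|u\|_{L^2}=\tau$ and $\tau\sqrt k=\varepsilon\sqrt m\,\lambda/8$. Let $A_{i\nu}=T_\nu(y^{(i)})/\sqrt m$, and let $X$ be the coefficient vector of $u$. The interpolation conditions read $AZ=AX+E$ with $E=\varepsilon I_m/\sqrt m$.

\subsubsection{The cost of staying close to $u$}

By Hoeffding's inequality, $\|a_{e_j}\|_2^2\le1+\delta$ for all $j$ with probability at least $1-1/n$. If $\|\nu\|_1\ge2$, then $\|a_\nu\|_2\le\|T_\nu\|_\infty\le\omega_\nu/2$. Also $\|a_0\|_2=1$. Hence Lemma~\ref{lem:compare} applies with $S=\{0,e_1,\dots,e_k\}$ and $\mu=2/(1+\delta)$. By Parseval's identity, every interpolant satisfies
\begin{equation}\label{eq:cheblow}
\|Z\|^{(\omega)}_{2,1}\ge2\varepsilon\sqrt m\Big(1+\frac\lambda8-\delta\Big)-3\sqrt s\,\|u-\widetilde u\|_{L^2}.
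\end{equation}

\subsubsection{A cheaper interpolant}

Our competitor uses only the parameters on which $u$ does not depend. Define $f\in\R^m$ by $f_i=k^{-1/2}\sum_{j\le k}T_{e_j}(y^{(i)})$. Then $|f_i|\le\sqrt{2k}$, $\Ex f_i^2=1$ and $\Ex f_i^4\le3$. By Chebyshev's inequality, $\|f\|_2^2\le2m$ with probability at least $1-2/m$. Condition on such an $f$.

For $j>k$, the vectors $\xi_j=\sqrt m\,a_{e_j}$ have independent symmetric entries of variance one, bounded by $\sqrt2$. With $\theta^2=\ell/(4m)$, define
\[
\rho_j=\prod_{i=1}^m(1+\theta f_i\xi_{ij}).
\]
These numbers are positive, since $|\theta f_i\xi_{ij}|\le\sqrt\lambda\le\frac12$. By independence,
\[
\Ex\rho_j=1,\qquad\Ex\rho_j^2\le e^{\theta^2\|f\|_2^2}\le\sqrt n,\qquad\Ex\rho_j\xi_j\xi_j^T=M_0:=G+\theta^2ff^T,
\]
where $G=\operatorname{diag}(1-\theta^2f_i^2)\succeq\frac12I$. It follows that
\begin{equation}\label{eq:M0}
f^TM_0^{-1}f\le\theta^{-2},\qquad\tr M_0^{-1}\le\tr G^{-1}\le m+2\theta^2\|f\|_2^2\le m+\ell .
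\end{equation}

Put $\gamma_j=\rho_j/(n-k)$, $\Gamma=\sum_{j>k}\gamma_j$ and $M=\sum_{j>k}\gamma_j\xi_j\xi_j^T$. Since $\|\xi_j\|_2^2\le2m$ and $n\ge m^{12}$,
\[
\Ex(\Gamma-1)^2\le2m^{-6},\qquad\Ex\|M-M_0\|_F^2\le8m^{-4}.
\]
With probability at least $1-C/m^2$ we thus have $\Gamma\le1+1/m$ and $\|M-M_0\|_F\le1/(2m)$. The latter implies $M\succeq(1-1/m)M_0$.

The snapshots form the matrix $b=[\tau f,\varepsilon I_m]$. Set $Z'_{e_j}=\gamma_j\xi_j^TM^{-1}b$ for $j>k$, and $Z'_\nu=0$ otherwise. This is the weighted least-norm solution familiar from the variational formula for the $\ell_{2,1}$ norm~\cite{AEP}. It interpolates, because $\sum_j\xi_jZ'_{e_j}=b$. By the Cauchy--Schwarz inequality and~\eqref{eq:M0},
\[
\Big(\sum_{j>k}\|Z'_{e_j}\|\Big)^2\le\Gamma\tr(b^TM^{-1}b)\le\frac{m+1}{m-1}\,\varepsilon^2m\Big(1+\frac\ell m+\frac\lambda{16}\Big).
\]
Therefore minimal interpolants exist, and their coefficients satisfy
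\[
\|Z\|_{2,1}^{(\omega)}\le2\varepsilon\sqrt m\Big(1+\frac\lambda{32}+\frac{C\ell}m\Big).
\]

Now $\ell/m=\lambda/k$ and $\delta=2\lambda\sqrt{m/(k^2\ell)}$. If the constant in the hypothesis $m\le cs^2\ell$ is small enough, then $\delta+C\ell/m\le\lambda/32$. Comparison with~\eqref{eq:cheblow} gives
\[
3\sqrt s\,\|u-\widetilde u\|_{L^2}\ge\varepsilon\sqrt m\,\lambda/8=\tau\sqrt k .
\]
Since $k\ge s/5$, the error is at least $\tau/7$. \qed

\subsection{A remark on the number of parameters}

Take $\Lambda=\{\nu:\omega_\nu^2\le s/2\}$ and $m$ of order $s\ln^3(s)\ln|\Lambda|$, as prescribed in~\cite{Bou}. For large $s$ we have $n\le|\Lambda|\le(n+1)^{\log_2s}$. Fix such an $s$ and let $n$ grow. The hypotheses of Theorem~\ref{thm:cheb} then hold eventually, provided that $\cX$ is infinite-dimensional, and
\[
\|u-\widetilde u\|_{L^2}\ge c\,\varepsilon\,\frac{\sqrt{\ln n}}{\ln^2s}.
\]
When $\varepsilon$ is supplied to the decoder, the same samples give an error of at most $C\varepsilon$ for every $n$~\cite[Theorem 4.6]{Bou}. That dimension-independent guarantee therefore does not extend to the equality constrained problem.

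\section{Final remarks}

Joint sparse recovery inherits the scalar guarantees for exact data and for known noise, but not the guarantee for unknown noise. The loss grows slowly, and we have not optimized the constants, so our results do not say at which problem sizes it becomes visible. For Gaussian matrices it is avoided by separate decoding, as noted in Section~\ref{sec:decoders}. The square-root LASSO~\cite{ABDM} is another way to dispense with a noise estimate.

Two questions remain open. First, Theorem~\ref{thm:all} weakens as the oversampling factor $K$ grows, whereas the Gaussian fourth root does not. We do not know whether some other normalized matrices with $s\operatorname{polylog}N$ rows have bounded amplification. Second, the noise that produces the fourth root depends on the matrix. We have not determined the amplification, as a function of $d$, when the signal and the noise are fixed in advance.

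\appendix
\section{Auxiliary estimates}

\subsection{Proof of Lemma~\ref{lem:excess}}\label{app:excess}

We have $\Ex\|\Psi^Tg_j\|_2\le\|\Psi\|_F/\sqrt m\le2\delta\le1/8$. By (G1), for $t\ge0$,
\[
\Pb\big(\|\Psi^Tg_j\|_2>\tfrac14+t\big)\le\exp\Big(-\frac{L(\frac18+t)^2}{8\delta^2}\Big)\le e^{-2L}e^{-Lt^2/(8\delta^2)}.
\]
Let $F$ be the quantity to be bounded. Integrating against $2t\,dt$ and summing over at most $N=me^L$ indices gives
\[
\Ex F^2\le8e^{-L}\delta^2s_*\le\delta^2s_* .
\]
The function $F$ is $2\delta\sqrt{s_*}$-Lipschitz in $(g_j)$. A second application of (G1), with deviation $\delta\sqrt{s_*}$, completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

We use a counting argument in the row space of $A$, related to the volumetric lower bounds for Gelfand widths in~\cite{FPRU}. Choose $C_1$ so that $t/24\ge K\ln(41t)+1$ for all $K\ge2$. Put $k=8ts$ and $n=\lceil s\sqrt R\rceil$. The assumption on $R$ gives
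\begin{equation}\label{eq:density}
64tn/N\le128t/\sqrt R\le R^{-1/4}.
\end{equation}
Consider the compact convex set
\[
\mathcal K=\{w+z:\ \|w\|_1\le k,\ \|w\|_\infty\le k/n,\ \|z\|_1\le s/2\}.
\]
For $J=(j_1,\dots,j_s)\in\{1,\dots,N\}^s$ let $x^J=\sum_ie_{j_i}$. It suffices to find $J$ with $Ax^J\in A\mathcal K$. Indeed, since $n\le N$, the vector $|w|/k$ can then be increased to a probability vector $\gamma$ with entries at most $1/n$.

Suppose that no such $J$ exists. For each $J$, separation gives a vector $v^J$ in the row space of $A$ with $\|v^J\|_\infty=1$ and
\[
\sum_{i=1}^sv^J_{j_i}>\frac s2+k\cdot\big(\text{mean of the $n$ largest entries of }|v^J|\big).
\]
The left side is at most $s$. Two consequences follow. First, $v^J_{j_i}\ge1/4$ for more than $s/3$ values of $i$. Second, the set $B_J=\{j:|v^J_j|\ge1/(16t)\}$ has fewer than $n$ elements.

Draw $J_1,\dots,J_t$ independently and uniformly, and write $j_{\ell,i}$ for their entries. Put $v=\sum_\ell v^{J_\ell}$ and $B=\bigcup_\ell B_{J_\ell}$. Then $\|v\|_\infty\le t$, $|B|\le tn$, and $|v_j|\le1/16$ outside $B$.

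Call a position $(\ell,i)$ \emph{spoiled} if $j_{\ell,i}\in B_{J_{\ell'}}$ for some $\ell'\ne\ell$. By independence, this has probability at most $tn/N\le1/12$. By Markov's inequality, with probability at least $1/2$ at most $ts/6$ positions are spoiled. On that event at least $ts/6$ positions satisfy
\[
v_{j_{\ell,i}}\ge\tfrac14-\tfrac1{16}=\tfrac3{16}.
\]

The row space has dimension at most $m$. Its $\ell^\infty$ ball of radius $t$ therefore has a $\frac1{20}$-net of size at most $(41t)^m$, which we fix in advance. For a net point $y$, let $F_y=\{j:y_j\ge1/8\}$. If $\|y-v\|_\infty\le1/20$, then $F_y\subset B$ and $F_y$ contains every $j$ with $v_j\ge3/16$. So, with probability at least $1/2$, some $F_y$ of size at most $tn$ contains at least $ts/6$ of the $ts$ independent indices, counted with multiplicity.

For a fixed set of that size, this has probability at most $2^{ts}(tn/N)^{ts/6}\le R^{-ts/24}$, by~\eqref{eq:density}. A union bound gives
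\[
\tfrac12\le(41t)^mR^{-ts/24}\le R^{s(K\ln(41t)-t/24)}\le R^{-s},
\]
which is a contradiction. \qed

\end{document}
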